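# Counting Local Minima via Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual conditions, a smooth empirical criterion has exactly one critical point near each nondegenerate critical point of its expectation. This paper determines what happens when the criterion is continuous but only piecewise smooth, as for $k$-means and skipped means. The dimension is fixed, the derivatives have light tails, the score is nonlattice, and the kinks have a limiting density. The empirical critical points near a nondegenerate population critical point then form a cluster of diameter $O_p(1/n)$. Its shape has a limit distribution, built from a Poisson process of hyperplanes, and is asymptotically independent of its location. When the pieces are convex on average, a ratio of determinants gives the mean number of points of each index in the limit. For piecewise polynomial criteria all moments of the counts converge. For example, the expected number of strict local minima of the $k$-means criterion for $n$ uniform points on an interval, counted up to relabeling, tends to $4^{k-1}/k$.

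*Key words and phrases:* Empirical process, nonsmooth M-estimator, local minima, Poisson hyperplanes, local limit theorem, $k$-means.

## 1. INTRODUCTION

The standard route to the limit distribution of an estimator defined by minimization is to approximate the random criterion by a quadratic. Empirical process methods, as explained by Pollard (1989), justify that step even when the criterion is neither convex nor differentiable. The quadratic has one minimum. The criterion itself may have many, and an algorithm that moves downhill can stop at any of them. This paper asks how many there are and how they are arranged.

Let $H_n$ be an average of $n$ independent, identically distributed, continuous, piecewise smooth functions on $\mathbb R^d$, with $d$ fixed. Let $t_0$ be a stationary point of its expectation $H$. Assume light tails, a nonlattice score, and a limiting density of kinks, as made precise in Definition 3.1. The second derivative of $H$ at $t_0$ then splits into three parts,

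$$\Gamma=A+B_+-B_-,$$

where $A$ comes from the curvature of the pieces, $B_+$ from the convex kinks, and $B_-$ from the concave kinks. The central limit theorem involves only $\Gamma$. The number of local minima depends on the split.

The main result, Theorem 4.5, assumes that $\Gamma$ is nonsingular. It shows that the critical points of $H_n$ near $t_0$ all lie within $O_p(1/n)$ of one another. It gives the joint limit distribution of their number, relative positions, relative heights and indices. If $A$ is positive semidefinite, the limit distribution of the number of local minima has mean

$$\frac{\det(A+B_+)}{|\det\Gamma|}. \tag{1}$$

The formula applies at saddle points of $H$ as well as at minima. In this setting the extra local minima caused by concave kinks do not disappear as the sample grows.

Section 2 introduces two examples and a heuristic for (1). Section 3 constructs the limiting random function and counts its critical points. Section 4 transfers the results to $H_n$. Section 5 returns to the examples, and Section 6 discusses earlier work.

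Expectations are written in linear functional notation, as $\mathbb PX$ or $Pf$, and sets are identified with their indicator functions. A prime denotes a transpose. Derivatives are taken with respect to the parameter unless otherwise marked.

## 2. TWO COUNTING PROBLEMS

Let $P_n$ be the empirical measure of a sample from $P$, and put $H_n(t)=P_nh(\cdot,t)$.

The first problem concerns the estimator that Pollard (1989, Section 2) chose for its resistance to classical methods, the skipped mean. It minimizes $H_n$ for

$$h(x,t)=\min\{1,|x-t|^2\},\qquad x,t\in\mathbb R^2 .$$

The unit circles about the observations cut the plane into cells, and on each cell $H_n$ is quadratic. A cell contains a strict local minimum when it contains the average of the observations whose discs cover it. For standard normal data $H$ has a nondegenerate minimum at the origin. How many of the nearby cells pass this test? The expected number will turn out to converge to about 19.

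The second problem is $k$-means clustering, where

$$h(x,t)=\tfrac12\min_{j\le k}|x-t_j|^2,\qquad t=(t_1,\dots,t_k).$$

Lloyd's algorithm repeatedly replaces each center by the average of the observations nearest to it. Every strict local minimum is a place where the algorithm stops. Even if the population criterion has just one local minimum, up to relabeling, there is no reason for the sample criterion to have just one.

Here is a heuristic for both problems, with $t_0=0$. The gradient $S(t)=n\nabla H_n(t)$ is roughly $N(n\Gamma t,n\Sigma)$, for some covariance matrix $\Sigma$. Within a cell its derivative is close to $nA$. The usual formula for the mean number of zeros suggests the count

$$\int\det(nA)\,\bigl(\text{density of }S(t)\text{ at }0\bigr)\,dt\approx\frac{\det(nA)}{|\det(n\Gamma)|}.$$

For a smooth criterion $A=\Gamma$, and the ratio is one. Here the jumps of $S$ between cells contribute to $\Gamma$ but not to $A$.

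To get a limit distribution we must examine individual cells, whose diameters are of order $1/n$. Near a fixed point their walls look like a Poisson process of hyperplanes. The local minima, however, sit at a random location, of order $n^{-1/2}$, which depends on those same walls. We will get around that difficulty by examining every fixed window of width of order $1/n$, and then integrating over the position of the window.

## 3. KINKED CRITERIA AND POISSON FIELDS

Let $x_1,x_2,\dots$ be independent observations from a distribution $P$ on a Polish space. Suppose $h$ is built from *pieces* $h_1,\dots,h_J$ and *selectors* $g_1,\dots,g_J$, with $J\ge2$, by the rule

$$h(x,t)=h_j(x,t)\quad\text{whenever}\quad g_j(x,t)=\min_l g_l(x,t).$$

Call such a $j$ *active*. The rule requires the active pieces to agree, so $h$ is continuous. Pieces and selectors are assumed twice differentiable in $t$. They and their first two derivatives are assumed jointly continuous in $(x,t)$. Call $h$ *piecewise polynomial* if all pieces and selectors are polynomials in $t$ of uniformly bounded degree. In Section 2 one can take $g_j=h_j$.

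Fix $t_0$, with $h(\cdot,t_0)$ integrable, and write $H(t)=Ph(\cdot,t)$. Let $F(x)\ge1$ be a continuous envelope for $|\nabla h_j|$, $\|\nabla^2h_j\|$ and $2|\nabla g_j|$, valid for all $j$ and all $t$ in a ball about $t_0$.

At each $(x,t)$ let $j<l$ label the two smallest selectors, with ties broken by a fixed rule. Define the *gap* $g=g_j-g_l$ and the set

$$K(t,r)=\{x:|g(x,t)|\le rF(x)\}.$$

The function $|g(x,\cdot)|$ has Lipschitz constant $F(x)$. For $x$ outside $K(t,r)$, therefore, a single piece is active throughout the closed ball of radius $r$ about $t$. Where the gap is nonzero, write $\psi(x,t)$ for the score $\nabla h(x,t)$.

### 3.1 Definition

Call $h$ *evenly kinked* at $t_0$ if the following conditions hold.

(i) For every $b>0$ we have $Pe^{bF}<\infty$ and $Pe^{bF}K(t,r)\le C_br$, for $0<r\le1$ and all $t$ in a fixed ball about $t_0$.

(ii) There is a finite measure $\lambda$ on triples $(j,l,x)$ such that, as $t\to t_0$ and $r\to0$,

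$$r^{-1}P\bigl[f(j,l,x,g/r)K(t,r)\bigr]\to\iint f(j,l,x,s)\{|s|\le F(x)\}\,ds\,d\lambda$$

for every bounded continuous $f$. For $\lambda$-almost every triple, exactly $j$ and $l$ are active at $(x,t_0)$, and $w=\nabla(g_j-g_l)(x,t_0)$ is nonzero.

(iii) The score is nonlattice: $|P\exp(i\xi'\psi(\cdot,t_0))|<1$ for every $\xi\ne0$. □

Condition (i) makes the score well defined almost everywhere, for each fixed $t$ near $t_0$. Together with (ii), it gives $\lambda e^{bF}<\infty$. Condition (iii) makes the covariance matrix $\Sigma$ of $\psi(\cdot,t_0)$ nonsingular. In examples, $\lambda$ is a weighted surface measure on the set where two pieces meet.

For $\lambda$-almost every triple, $h_l-h_j$ vanishes near $t_0$ on the hypersurface where $g_j=g_l$. Its gradient at $t_0$ must equal $cw$ for some real $c$. The kink is convex if $c>0$ and concave if $c<0$. Notice that $|w|\le F$ and $|cw|\le2F$. Define

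$$A=P\nabla^2h(\cdot,t_0),\qquad B_\pm=\lambda(c^\pm ww'),\qquad\Gamma=A+B_+-B_-.$$

We will need the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) in the following form. Suppose finite measures $\mu_n$ converge weakly to $\mu$. Suppose that, for $\mu$-almost every $\omega$, we have $f_n(\omega_n)\to f(\omega)$ whenever $\omega_n\to\omega$ through sets that carry the $\mu_n$. If the $f_n$ are uniformly integrable, then $\mu_nf_n\to\mu f$.

### 3.2 Lemma

If $h$ is evenly kinked at $t_0$, then $\nabla H(t)=P\psi(\cdot,t)$ near $t_0$, and

$$\nabla H(\tilde t)-\nabla H(t)=\Gamma(\tilde t-t)+o(|\tilde t-t|)\qquad\text{as }t,\tilde t\to t_0 .$$

*Proof.* The first assertion follows by dominated convergence, because $h(x,\cdot)$ has Lipschitz constant $F(x)$.

For the second, write $\tilde t=t+re$ with $|e|=1$. Pass to a subsequence along which $e\to e_0$. By dominated convergence, the complement of $K(t,r)$ contributes $rAe_0+o(r)$ to the mean of $\psi(\cdot,\tilde t)-\psi(\cdot,t)$.

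On $K(t,r)$ this increment is bounded by $2F$. When $(j,l,x,g/r)$ converges to a limit $(j,l,x,s)$ outside a null set, the increment converges to

$$cw\bigl(\{s+w'e_0>0\}-\{s>0\}\bigr).$$

The integral over $s$ is $cww'e_0$. Thus $K(t,r)$ contributes $r(B_+-B_-)e_0+o(r)$. □

Let $\partial h(x,t)$ be the convex hull of the gradients of the active pieces, and put $\partial H_n(t)=n^{-1}\sum_i\partial h(x_i,t)$. Call $t$ *critical* if $0\in\partial H_n(t)$. Every local minimum is critical. Otherwise some direction would have a negative inner product with every member of $\partial H_n(t)$, and $H_n$ would decrease in that direction.

Suppose that at $t$ exactly $m$ observations have two active pieces and the rest have one. Suppose also that each of those $m$ functions is, near $t$, the maximum or the minimum of its two pieces. Then $nH_n$ has the local form

$$f+\sum_{i\le m}c_i\gamma_i^+,\qquad\gamma_i(t)=0. \tag{2}$$

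Here $f$ is a sum of pieces and $c_i\gamma_i$ is a difference of two pieces. The constant $c_i$ is positive for a maximum and negative for a minimum. Let $W$ have columns $\nabla\gamma_i(t)$.

### 3.3 Definition

A critical point is *regular* if it has the form (2) and, at that point,

(i) the function $L=f+\sum\theta_i\gamma_i$ has zero gradient, for some $\theta_i$ strictly between $0$ and $c_i$;

(ii) the matrix $\begin{pmatrix}\nabla^2L&W\\W'&0\end{pmatrix}$ is nonsingular.

Its *index* is the number of negative $c_i$, plus the number of negative eigenvalues of the quadratic form $\nabla^2L$ restricted to the kernel of $W'$. □

A regular critical point is a local minimum exactly when its index is zero, and it is then strict. To see why, complete the $\gamma_i$ to a coordinate system $(\gamma,v)$ centered at the point. Write (2) as $L+\sum(c_i\gamma_i^+-\theta_i\gamma_i)$. The $i$th summand has the sign of $c_i$ and size comparable to $|\gamma_i|$. A negative $c_i$ or a negative eigenvalue gives a curve of descent. If there is neither, the increment of $L$ is at least $\kappa|v|^2-C|\gamma|^2$ for some $\kappa>0$, and the kinks dominate the negative term.

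Now for the limit object. Let $\Pi$ be a Poisson process with intensity $\lambda\otimes ds$, where $s$ ranges over the real line. Its points supply triples $(c_i,w_i,s_i)$. For $y$ in $\mathbb R^d$ define

$$V_y(u)=y'u+\tfrac12u'Au+\sum_ic_i\Bigl[(s_i+w_i'u)^+-s_i^+-\{s_i>0\}w_i'u\Bigr]. \tag{3}$$

On the ball $|u|\le R$ only the finitely many points with $|s_i|\le RF$ contribute. The function $V_y$ has gradient $y$ at the origin, and kinks along the hyperplanes $s_i+w_i'u=0$. Call $u$ critical if

$$y+Au+\sum_ic_iw_i\bigl(\alpha_i-\{s_i>0\}\bigr)=0, \tag{4}$$

where $\alpha_i\in[0,1]$ for the hyperplanes through $u$, and $\alpha_i=\{s_i+w_i'u>0\}$ for the others. Regularity and index are defined as before, with one $\gamma_i=s_i+w_i'u$ for each hyperplane through $u$.

We will give $y$ Lebesgue measure. The resulting infinite measure is invariant under each shift

$$V\mapsto V(\cdot+a)-V(a). \tag{5}$$

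Indeed, the shift replaces $s_i$ by $s_i+w_i'a$, which preserves the distribution of $\Pi$. It also translates $y$ by a function of $\Pi$, which preserves Lebesgue measure.

Let us count the critical points that lie on exactly $m$ hyperplanes. The Mecke formula (Last and Penrose, 2018, Theorem 4.4) evaluates the expectation of a nonnegative sum over $m$-point subsets of $\Pi$. One adjoins $m$ fixed points to $\Pi$, takes the expectation, integrates those points against the intensity, and divides by $m!$.

So fix $\Pi$ and $m$ additional pairs $(c_i,w_i)$. Let $W$ have columns $w_i$, and put $\theta_i=\alpha_ic_i$. The conditions for a critical point on exactly these $m$ hyperplanes take the form

$$s=-W'u,\qquad y=-Au-W\theta+\zeta(u).$$

Here $u$ avoids the hyperplanes of $\Pi$, and $\zeta$ is constant on each member of a countable polyhedral partition. The map $(u,\theta)\mapsto(y,s)$ is piecewise affine, with constant absolute Jacobian

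$$\Delta(W)=\left|\det\begin{pmatrix}A&W\\W'&0\end{pmatrix}\right| .$$

If $\Delta(W)=0$, as always happens for $m>d$, the image is a null set. So is the image of the set where some $\theta_i$ equals $0$ or $c_i$, or where $u$ lies on a prescribed sphere. Almost every $V_y$ therefore has only regular critical points. They are locally finite, because each pattern of signs and zeros of the $s_i+w_i'u$ yields at most one.

The box over which $\theta$ ranges has volume $\prod|c_i|$. For any probability density $\chi$ and any $z\ge0$, a change of variables now gives

$$\int\mathbb P\sum_{u\text{ critical for }V_y}\chi(u)z^{\operatorname{ind}u}\,dy=\rho(z), \tag{6}$$

where

$$\rho(z)=\sum_{m=0}^d\frac1{m!}\int z^{\operatorname{ind}}\,\Delta(W)\prod_{i\le m}|c_i|\;d\lambda^m .$$

The index in this integral is computed from $A$, $W$ and the signs of the $c_i$, and $0^0=1$.

If $A$ is positive definite, the index is just the number of negative $c_i$. Also $\Delta(W)=\det A\,\det(W'A^{-1}W)$. Put $v=A^{-1/2}w$ and $a=c^++zc^-$. By the Cauchy–Binet formula, $\det(W'A^{-1}W)$ is the sum of the squared $m\times m$ minors of $(v_1,\dots,v_m)$. Multiply one such square by $\prod a_i/m!$, expand, and integrate. The result is the corresponding principal minor of $\lambda(avv')$. The principal minors of all orders sum to $\det(I+\lambda(avv'))$.

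For semidefinite $A$ the description of the index still holds whenever $\Delta(W)\ne0$. The determinant identity extends by continuity. We have proved the following.

### 3.4 Theorem

For almost every $(y,\Pi)$, the critical points of $V_y$ are regular and locally finite, and they avoid any prescribed sphere. Their intensity is given by (6). If $A$ is positive semidefinite, then

$$\rho(z)=\det(A+B_++zB_-).\qquad\square$$

## 4. THE METHOD OF WINDOWS

Assume that $h$ is evenly kinked at $t_0=0$, and that $\nabla H(0)=0$. Let $U$ be a closed ball about the origin, small enough for the estimates below to hold on $2U$. The sample size is large. The positive constants $C$ and $\kappa$ may change from line to line, but do not depend on $n$ or $t$. Probabilities are completed, which takes care of events defined by projections of Borel sets.

The *window* of radius $R$ at $t$ is the function

$$V_{n,t}(u)=n^2\bigl[H_n(t+u/n)-H_n(t)\bigr],\qquad|u|\le R.$$

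Its gradient at the origin is $S(t)=\sum_i\psi(x_i,t)$. Only the observations in $K(t,R/n)$ can put kinks into it. The others make the distribution of $S(t)$ look locally like Lebesgue measure.

Let $Q_{t,r}$ be the distribution of $\psi(x,t)$ given $x\notin K(t,r)$. Its mean is $\nabla H(t)+O(r)$. As $t,r\to0$ it converges weakly to the distribution of $\psi(\cdot,0)$, with exponential moments of each order bounded. Write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density.

### 4.1 Lemma

Let $T_m$ be a sum of $m\ge2$ independent vectors with distribution $Q_{t,r}$.

(i) For all small $t$ and $r$, and all $y$,

$$\mathbb P\{|T_m-y|\le1\}\le Cm^{-d/2}\exp\bigl(-|y-\mathbb PT_m|/\sqrt m\bigr).$$

(ii) If $t,r\to0$, $m\to\infty$ and $(y_m-\mathbb PT_m)/\sqrt m\to v$, then for each continuous $f$ with compact support,

$$m^{d/2}\,\mathbb Pf(T_m-y_m)\to\varphi_\Sigma(v)\int f.$$

*Proof.* The covariances are close to $\Sigma$ and the third moments are bounded. The characteristic functions are therefore bounded in modulus by $\exp(-\kappa|\xi|^2)$ on some ball $|\xi|\le\xi_0$.

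Choose a strictly positive, continuous, integrable $f_0$ whose Fourier transform is supported in that ball. A product of Fejér kernels convolved with a normal density will do. Fourier inversion gives $\mathbb Pf_0(T_m-y)\le Cm^{-d/2}$, which proves (i) without the exponential factor.

Now split $T_m$ into two nearly equal halves. If $|T_m-y|\le1$, one half differs from its mean by at least $(|y-\mathbb PT_m|-1)/2$. The standardized halves have bounded exponential moments, so Markov's inequality supplies the exponential factor. Conditionally on that half, the other supplies the factor $Cm^{-d/2}$.

For (ii), the characteristic functions converge uniformly on compact sets. By the nonlattice condition, their moduli are eventually bounded away from one on each compact set that excludes the origin. Inversion and dominated convergence give the stated limit for each function $f_0(y)e^{i\xi'y}$, whose Fourier transform has compact support. By Lévy's continuity theorem, the measures $m^{d/2}f_0(y)\,\mathbb P\{T_m-y_m\in dy\}$ converge weakly to $\varphi_\Sigma(v)f_0(y)\,dy$. Integrate $f/f_0$. □

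Let $E_R(t)$ be the event that the window contains a critical point. Define

$$M=\sum_iF(x_i)\{x_i\in K(t,R/n)\}.$$

This sum is at least the number of observations in $K(t,R/n)$. Definition 3.1(i) gives $\mathbb Pe^{bM}\le\exp(C_bR)$.

### 4.2 Lemma

(i) For fixed $R$ and $b$, and all $t$ in $2U$,

$$\mathbb Pe^{bM}E_R(t)\le C\epsilon_n(t),\qquad\text{where }\epsilon_n(t)=n^{-d/2}\exp\bigl(-\sqrt n\,|\nabla H(t)|\bigr).$$

(ii) If $\Gamma$ is nonsingular, then for all $t,\tilde t$ in $2U$,

$$\mathbb PE_1(t)E_1(\tilde t)\le Cn^{-d/2}\exp\bigl(-\kappa\sqrt n\,|t|-\kappa n|t-\tilde t|\bigr).$$

*Proof.* Comparison with the gradients at a critical point shows that $|S(t)|\le R\,P_nF+2M$ on $E_R(t)$. The event $P_nF>PF+1$ has probability at most $e^{-\kappa n}$. Outside it,

$$|S(t)|\le C(1+M)\quad\text{on }E_R(t). \tag{7}$$

Condition on which observations fall in $K(t,R/n)$ and on their values. The conditional mean of $S(t)$ is $n\nabla H(t)+O(1+M)$. If $M\le n/2$, cover the ball in (7) by $C(1+M)^d$ unit balls and apply Lemma 4.1(i). The inequality in (7) then has conditional probability at most $e^{C(1+M)}\epsilon_n(t)$. For a large enough $C$ the same bound is trivial when $M>n/2$. Multiply by $e^{bM}$ and average. By the Cauchy–Schwarz inequality the exceptional event adds at most $Ce^{-\kappa n}\le C\epsilon_n(t)$. That proves (i).

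For (ii), put $r=|t-\tilde t|$ and $D=nr$. Lemma 3.2 gives $|\nabla H(t)|\ge\kappa|t|$, so (i) covers the case $D\le1$. Suppose $D>1$. The set $K=K(t,2r)$ contains both $K(t,1/n)$ and $K(\tilde t,1/n)$. We may assume $PK\le1/4$.

Put $Y(x)=\psi(x,\tilde t)-\psi(x,t)$. Lemma 3.2 gives $|nPY|\ge3\kappa_0D$, for some $\kappa_0>0$. If (7) holds for both windows, one of the following must occur:

(a) $n|(P_n-P)(YK^c)|\ge\kappa_0D$;

(b) $n|(P_n-P)(YK)|\ge\kappa_0D$;

(c) $C(2+M+\tilde M)\ge\kappa_0D$, where $\tilde M$ belongs to the second window.

Because $|Y|K^c\le rF$, Bernstein's inequality bounds the probability of (a) by $Ce^{-\kappa n}$. Because $|Y|K\le2FK$, Definition 3.1(i) bounds the moment generating function of each centered coordinate of $YK$ by $\exp(Cr\xi^2)$, for $|\xi|\le1$. Thus (b) has probability at most $Ce^{-\kappa D}$. So does (c), by the exponential moments of $M$ and $\tilde M$.

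Events (b) and (c) are determined by the observations in $K$. Except with probability $e^{-\kappa n}$, at least half the sample lies outside $K$. Given the observations in $K$, the inequality in (7) then has probability at most $C(1+M)^dn^{-d/2}$. The Cauchy–Schwarz inequality yields

$$\mathbb PE_1(t)E_1(\tilde t)\le Cn^{-d/2}e^{-\kappa D}+Ce^{-\kappa n}.$$

Since $D\le n$, the last term can be absorbed into the first after decreasing $\kappa$. Take the geometric mean of this bound and the bound from (i). □

Call a nonnegative measurable function $G$ of a window a *window statistic* if it has three properties.

- It vanishes when the window has no critical point.
- It is bounded by $e^{b(1+M)}$, for some $b$.
- When the critical points are regular and finite in number, it depends only on their positions, values and indices. It is continuous in the positions and values, except possibly when a point lies on one of finitely many fixed spheres.

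### 4.3 Lemma

For every window statistic $G$ and every $v$ in $\mathbb R^d$, with $t_n=v/\sqrt n$,

$$n^{d/2}\,\mathbb PG(V_{n,t_n})\to\varphi_\Sigma(\Gamma v)\int\mathbb PG(V_y)\,dy .$$

*Proof.* Lemma 4.2(i), with a larger $b$, shows that large values of $M$ contribute uniformly little to the left side. We may therefore insert a continuous cutoff in $M$, and remove it afterwards by monotone convergence on the right side. With the cutoff, the number of kinks and the relevant values of $y$ are bounded. So are the relevant values of $S(t_n)$, by (7), apart from an event of exponentially small probability.

The window is determined by three objects.

The first is the collection of marks $(j,l,x_i,ng(x_i,t_n))$ of the observations in $K(t_n,R/n)$. By Definition 3.1(ii), it converges in distribution to the restriction of $\Pi$ to $|s|\le RF$.

The second is $S(t_n)$. Lemma 3.2 gives $\sqrt n\,\nabla H(t_n)\to\Gamma v$. By Lemma 4.1, given any convergent sequence of marks, $n^{d/2}$ times the conditional distribution of $S(t_n)$ converges vaguely to $\varphi_\Sigma(\Gamma v)\,dy$. Its mass on each bounded set is uniformly bounded.

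The third is the function

$$A_n(u)=n^{-1}\sum_{x_i\notin K(t_n,R/n)}\nabla^2h(x_i,t_n+u/n).$$

Let $\omega_\eta(x)$ be the largest oscillation of any $\nabla^2h_j(x,\cdot)$ on $|t|\le\eta$. For fixed $\eta$ and large $n$,

$$\sup_{|u|\le R}\|A_n(u)-P_n\nabla^2h(\cdot,0)\|\le P_n\bigl(\omega_\eta+2FK(0,\eta)\bigr).$$

The mean of the right side tends to zero with $\eta$. All summands have exponential moments. For each $\varepsilon>0$, therefore, the probability that $\sup\|A_n-A\|>\varepsilon$ is exponentially small. The factor $n^{d/2}$ does not disturb this convergence.

By the extended continuous mapping theorem, a deterministic assertion now suffices. Suppose the three objects converge, and that the limit $V_y$ avoids the null sets of Definition 3.1 and Theorem 3.4, with every $s_i\ne0$. We must show that the critical points in the windows eventually correspond one to one with those of $V_y$, with the same indices and with convergent positions and values.

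For the $i$th marked observation, evaluate the following at $t_n+u/n$:

$$g_{ni}(u)=n(g_j-g_l),\qquad\delta_{ni}(u)=n(h_l-h_j).$$

On bounded sets of $u$, only $j$ and $l$ can be active for large $n$. Also $g_{ni}\to s_i+w_i'u$ in $C^2$. The gradient of $\delta_{ni}$ tends to $c_iw_i$, its second derivative tends to zero, and it vanishes wherever $g_{ni}$ does. Hence $\delta_{ni}\to c_i(s_i+w_i'u)$ in $C^2$. If $c_i\ne0$, then $\delta_{ni}/c_i$ eventually has the same sign as $g_{ni}$, because both increase strictly in the direction $w_i$.

We can write

$$V_{n,t_n}=f_n+\sum_i\delta_{ni}\{g_{ni}>0\}.$$

Here $\nabla^2f_n\to A$ uniformly. The value and gradient of $f_n$ at the origin converge as well, because those of $V_{n,t_n}$ are $0$ and $S(t_n)$. Thus $f_n$ converges in $C^2$ to the corresponding quadratic in (3). A critical point $u_n$ satisfies

$$\nabla f_n(u_n)+\sum_i\alpha_{ni}\nabla\delta_{ni}(u_n)=0, \tag{8}$$

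with $\alpha_{ni}\in[0,1]$, and with $\alpha_{ni}=\{g_{ni}(u_n)>0\}$ unless $g_{ni}(u_n)=0$.

Every subsequential limit $(u,\alpha)$ solves (4). Let $I$ index the hyperplanes through $u$. Regularity forces $0<\alpha_i<1$ for $i$ in $I$. Along the subsequence we must then have

$$g_{ni}(u_n)=0\quad\text{for }i\in I, \tag{9}$$

while the remaining $\alpha_{ni}$ are eventually constant.

Regard (8) and (9) as equations for the position and the $\alpha_{ni}$ with $i\in I$. They converge in $C^1$ to a nonsingular affine system. By the contraction mapping theorem, for large $n$ they have exactly one solution in a fixed neighborhood of the limiting solution, and it converges. That solution is a critical point. It is regular, with the same index as $u$, because the inequalities and the nonsingularity in Definition 3.3 persist. The same construction applies at every critical point of $V_y$ in the window, which gives the required correspondence. □

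### 4.4 Lemma

If $h$ is piecewise polynomial, a window contains at most $e^{C(1+M)}$ regular critical points and strict local minima.

*Proof.* At most $2^{JM}$ patterns of active pieces occur in the window. Fix one. Its regular critical points, with their multipliers, are nonsingular solutions of a system of at most $2d$ polynomial equations of bounded degree. Bézout's theorem bounds their number.

The ties in the pattern define a set $\mathcal Z$, which is the zero set of a single polynomial of bounded degree, namely a sum of squares. On $\mathcal Z$, near any point with this pattern, $H_n$ agrees with a polynomial determined by the pattern. A strict local minimum of $H_n$ is then a strict local minimum of that polynomial on $\mathcal Z$.

Such minima form a countable semialgebraic set, which must be finite. These sets are the fibers of one semialgebraic family, indexed by the coefficients of the two polynomials. The finite fibers of a semialgebraic family have bounded cardinality (van den Dries, 1998, Chapter 3). □

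Now suppose $\Gamma$ is nonsingular. Define a measure on functions by

$$\mathbb MG=|\det\Gamma|^{-1}\int\mathbb PG(V_y)\,dy .$$

For a finite nonempty set of regular critical points of a function $V$, let $\bar u$ be their average and $V_*$ the smallest of their values. Their *shape* is the set of triples

$$\bigl(u-\bar u,\;V(u)-V_*,\;\operatorname{ind}u\bigr).$$

Shapes converge when they eventually have the same number of triples and the triples can be matched so as to converge. Fix a continuous probability density $\chi$ supported in the unit ball. Define a measure $\Lambda$ on shapes by

$$\Lambda\Phi=\mathbb M\bigl[\chi(\bar u)\,\Phi(\text{shape})\bigr], \tag{10}$$

using all the critical points of $V_y$. The integrand is zero unless they form a finite, nonempty, regular set.

Let $\mathcal C_n$ be the set of critical points of $H_n$ in $U$. Write $\bar t_n$ for their average and $\Xi_n$ for their shape, with positions multiplied by $n$ and values by $n^2$. Define these arbitrarily when $\mathcal C_n$ is not a finite, nonempty, regular set.

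### 4.5 Theorem

Let $h$ be evenly kinked at a stationary point $t_0$ of $H$, with $\Gamma$ nonsingular. The following hold for every sufficiently small closed ball $U$ about $t_0$.

(i) With probability tending to one, $\mathcal C_n$ is finite and nonempty, and all its points are regular. For all large $n$ and all $r>0$,

$$\mathbb P\{\operatorname{diam}\mathcal C_n>r/n\}\le Ce^{-\kappa r}.$$

(ii) The measure $\Lambda$ is a probability measure, and

$$\bigl(\sqrt n(\bar t_n-t_0),\,\Xi_n\bigr)\rightsquigarrow N(0,\Gamma^{-1}\Sigma\Gamma^{-1})\otimes\Lambda .$$

(iii) Under $\Lambda$, the sum $\sum_uz^{\operatorname{ind}u}$ has mean $\rho(z)/|\det\Gamma|$. If $A$ is positive semidefinite, then

$$\Lambda\sum_uz^{\operatorname{ind}u}=\frac{\det(A+B_++zB_-)}{|\det(A+B_+-B_-)|}. \tag{11}$$

(iv) If $h$ is piecewise polynomial, all moments of the number of strict local minima in $U$ converge to the corresponding moments under $\Lambda$. The same holds for the number of regular critical points of each index.

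*Proof.* Take $t_0=0$, and put $D_n=n\operatorname{diam}\mathcal C_n$, with value zero for an empty set.

*The diameter.* If $D_n>r+2$, then $E_1(t)E_1(\tilde t)$ occurs for all $(t,\tilde t)$ in a product of two balls of radius $1/n$, on which $|t-\tilde t|>r/n$. Lemma 4.2(ii) gives

$$\mathbb P\{D_n>r+2\}\le Cn^{2d}\iint_{|t-\tilde t|>r/n}n^{-d/2}e^{-\kappa\sqrt n|t|-\kappa n|t-\tilde t|}\,dt\,d\tilde t\le Ce^{-\kappa r}.$$

The same argument with one window shows that $\mathcal C_n\subset U/4$ with probability tending to one.

*Existence.* If $|\tilde t-t|\le r$, each member of $\partial H_n(\tilde t)$ lies within $rP_nF+2P_nFK(t,r)$ of $S(t)/n$. Apply the law of large numbers on a finite $r$-net, and then let $r$ decrease. It follows that $\partial H_n(t)$ approaches $\nabla H(t)$ uniformly on $U$, in probability.

By Lemma 3.2, the map $t\mapsto t-\Gamma^{-1}\partial H_n(t)$ then sends $U$ into itself with probability tending to one. It has a closed graph and nonempty convex values. Kakutani's fixed point theorem provides a critical point.

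*Integration over windows.* Let $Z$ have the $N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$ distribution. Let $f\ge0$ be bounded and uniformly continuous. Substitute $t=v/\sqrt n$ and apply Lemma 4.3, with domination from Lemma 4.2(i). For every window statistic,

$$\mathbb P\,n^d\int_{U/2}f(\sqrt n\,t)\,G(V_{n,t})\,dt\to\mathbb Pf(Z)\cdot\mathbb MG. \tag{12}$$

If $G$ is bounded, the random quantity on the left is at most $C(R+D_n)^d$, because only windows that meet $\mathcal C_n$ contribute.

First take $f=1$, and let $G$ indicate that the unit window has an irregular critical point or infinitely many critical points. Theorem 3.4 gives $\mathbb MG=0$. An irregular point or an accumulation point of $\mathcal C_n$ in $U/4$ makes the random quantity in (12) exceed a positive constant. Its probability therefore tends to zero, which completes (i).

Next let $G$ indicate the presence of one critical point with $|u|\le R_0$ and another with $R_1\le|u|\le R_2$. Then

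$$\mathbb MG\le C\limsup_n\mathbb P(R_0+D_n)^d\{D_n\ge R_1-R_0\}.$$

Let $R_2$ and then $R_1$ tend to infinity. As $R_0$ is arbitrary, the critical set of $V_y$ is bounded, and hence finite, almost everywhere.

*The limit distribution.* Let $\Phi\ge0$ be bounded and continuous. Let $G_R$ be the integrand in (10), computed from the critical points with $|u|\le R$. Suppose $\mathcal C_n$ is finite, nonempty, regular and contained in $U/4$, with $D_n\le R-1$. Then

$$G_R(V_{n,t})=\chi\bigl(n(\bar t_n-t)\bigr)\Phi(\Xi_n)\qquad\text{for all }t\in U/2. \tag{13}$$

Indeed, if either side is nonzero, some convex combination of points of $\mathcal C_n$ lies within $1/n$ of $t$. The window must then contain all of $\mathcal C_n$.

Substitute (13) into (12), and use the tail bound for $D_n$ on the complementary event. The result is

$$\limsup_n\bigl|\mathbb Pf(\sqrt n\,\bar t_n)\Phi(\Xi_n)-\mathbb Pf(Z)\cdot\mathbb MG_R\bigr|\le Ce^{-\kappa R}.$$

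The same argument applied to $|G_{R+1}-G_R|$ gives $\mathbb M|G_{R+1}-G_R|\le Ce^{-\kappa R}$. Thus $G_R$ converges in $\mathcal L^1(\mathbb M)$ as $R$ runs through the integers. Since the critical set is finite, the limit is the integrand in (10). Consequently

$$\mathbb Pf(\sqrt n\,\bar t_n)\Phi(\Xi_n)\to\mathbb Pf(Z)\cdot\Lambda\Phi .$$

The choice $f=\Phi=1$ shows that $\Lambda$ has mass one. Assertion (ii) follows.

*The means.* Let $\Phi$ be any nonnegative measurable function of the shape. Insert $1=\int\chi(u-a)\,da$, and use invariance under the shifts (5):

$$\begin{aligned}\Lambda\Bigl[\Phi\sum_uz^{\operatorname{ind}u}\Bigr]&=\int\mathbb M\Bigl[\chi(\bar u+a)\,\Phi\sum_u\chi(u)z^{\operatorname{ind}u}\Bigr]da\\&=\mathbb M\Bigl[\Phi\sum_u\chi(u)z^{\operatorname{ind}u}\Bigr].\end{aligned} \tag{14}$$

With $\Phi=1$, Theorem 3.4 gives (iii).

*The moments.* Cover $U$ by unit windows centered on a grid with spacing of order $1/n$. At most $C(1+D_n)^d$ of them meet $\mathcal C_n$. By Lemmas 4.2(i) and 4.4, each moment of the largest count in a single window is bounded by a constant times the sum of $\epsilon_n(t)$ over the grid. That sum is bounded. By the Cauchy–Schwarz inequality, every moment of the total count is bounded in $n$. Uniform integrability gives (iv). □

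Write $N$ for the number of points of index zero in a shape. Its distribution under $\Lambda$ is the limit distribution of the number of local minima of $H_n$ in $U$. Putting $z=0$ in (11) gives (1).

### 4.6 Corollary

Under the assumptions of Theorem 4.5, suppose $A$ is positive semidefinite.

(i) If $\Gamma$ is positive definite, the probability of a unique local minimum in $U$ tends to one if and only if $B_-=0$.

(ii) If $A+B_+$ is positive definite, the probability of a local minimum in $U$ has a positive limit, even when $t_0$ is a saddle point or a maximum of $H$.

(iii) Suppose $A$ is positive definite and $B_+=0$. Let $N^*$ count the zeros of $\nabla V_0$ off the hyperplanes. Then

$$\Lambda\{N=j\}=\frac{\det A}{j\,|\det\Gamma|}\,\mathbb P\{N^*=j\},\qquad j\ge1 .$$

If also $\Gamma$ is positive definite and $B_-$ has rank one, then

$$\Lambda\{N=j\}=(1-\beta)\beta^{j-1},\qquad\text{where }1-\beta=\det\Gamma/\det A .$$

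*Proof.* If $\Gamma$ is positive definite, uniform convergence of $H_n$ puts a minimum in the interior of $U$ with probability tending to one. Thus $N\ge1$. Its mean, $\det(\Gamma+B_-)/\det\Gamma$, equals one exactly when $B_-=0$. That proves (i). In case (ii) the mean is positive.

For (iii), the points of index zero lie on no hyperplane. Apply (14) with $z=0$ and $\Phi=\{N=j\}$. Change variables from $y$ to $u$ by $y=-\nabla V_0(u)$, a map with Jacobian $\det A$ on each cell. For this $y$, the shift of $V_y$ by $u$ has the distribution of $V_0$. The first formula follows.

In the rank one case, almost all the $cw$ are multiples of one vector $e$. Every zero of $\nabla V_0$ lies on the line $u=\tau A^{-1}e$. Along it $\nabla V_0=X(\tau)e$, where $X$ is a two-sided compound Poisson process with unit drift, negative jumps, and positive mean slope. Its zeros are finite signed sums of jump sizes. By the Mecke formula, almost surely none lies on a hyperplane.

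By the strong Markov property, the number of positive zeros is geometric, with some return probability $\beta<1$. The number of negative zeros is an independent copy. Counting also the origin, we get

$$\mathbb P\{N^*=j\}=j(1-\beta)^2\beta^{j-1}.$$

Since $N\ge1$, its distribution is geometric, and its mean identifies $\beta$. □

Lemmas 4.2(i), 4.3 and 4.4 did not require $\Gamma$ to be nonsingular. They also give the expected count when a symmetry produces a continuum of stationary points.

### 4.7 Theorem

Let $\mathcal T$ be a compact smooth $m$-dimensional manifold, without boundary, of stationary points of $H$. Suppose $h$ is piecewise polynomial and evenly kinked at each $a$ in $\mathcal T$. Suppose the kernel of $\Gamma(a)$ is the tangent space at $a$. Then the number $N_n$ of strict local minima in a sufficiently thin fixed tube about $\mathcal T$ satisfies

$$n^{-m/2}\,\mathbb PN_n\to\int_{\mathcal T}\frac{\rho_a(0)}{|{\det}^*\Gamma(a)|\,\sqrt{\det(2\pi\Sigma_{\mathcal T}(a))}}\,da .$$

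Here $\rho_a$ is the polynomial from (6) at $a$, the symbol ${\det}^*$ denotes the product of the nonzero eigenvalues, and $\Sigma_{\mathcal T}(a)$ is the covariance of the tangential component of the score.

*Proof.* Let $G$ be the sum of $\chi(u)$ over the strict local minima in a unit window. It is a window statistic, by Lemma 4.4. The count $N_n$ lies between the integrals of $n^dG(V_{n,t})$ over a thinner and a thicker tube.

Write $t=a+v/\sqrt n$, with $v$ normal to $\mathcal T$ at $a$. Then $dt=n^{-(d-m)/2}J_n\,dv\,da$, where the Jacobian $J_n$ is bounded and tends pointwise to one. Compactness and Lemma 3.2 give $\sqrt n\,|\nabla H(t)|\ge\kappa|v|$. Lemma 4.2(i), applied on finitely many balls, supplies an integrable bound.

By Lemma 4.3, both expected integrals, divided by $n^{m/2}$, converge to

$$\int_{\mathcal T}\rho_a(0)\int\varphi_{\Sigma(a)}(\Gamma(a)v)\,dv\,da .$$

The symmetric matrix $\Gamma(a)$ maps the normal space onto itself. The inner integral is therefore the marginal density of the tangential component at zero, divided by $|{\det}^*\Gamma(a)|$. □

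## 5. EXAMPLES

Suppose $P$ has a density $p$. To check Definition 3.1(ii), use the gap as one coordinate on the sample space and apply dominated convergence. The resulting $\lambda$ is $p\,d\sigma/|\nabla_xg|$, where $\sigma$ is surface measure on the set where the two pieces are active. All the criteria in this section are piecewise polynomial, so the means of the limit distributions are also limits of expected counts.

### 5.1 Example

Consider the skipped mean in $\mathbb R^d$, at a stationary point $t_0=0$. Suppose $p$ is continuous and gives positive mass to the unit ball. Projecting the observations radially onto the ball of radius 3 does not change $H_n$ near the origin, so a constant envelope will do.

The gap is $|x-t|^2-1$. Polar coordinates about $t$ verify (i) and (ii) of Definition 3.1, with $c=-1$, $w=-2x$ and $\lambda=\frac12p\,d\sigma$. The score has an absolutely continuous component, so it is nonlattice. We have $B_+=0$ and

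$$A=2P\{|x|<1\}\,I,\qquad B_-=2\int_{|x|=1}xx'\,p\,d\sigma .$$

For the standard normal distribution on the plane, $B_-=\beta A$ with $\beta=1/(2\sqrt e-2)$. The right side of (11) is

$$\left(\frac{1+\beta z}{1-\beta}\right)^2\approx19.03+29.33\,z+11.30\,z^2 .$$

In the limit, the single minimum of $H$ is replaced on average by about 19 local minima, 29 saddle points and 11 local maxima.

On the line, Corollary 4.6 shows that the limiting number of local minima near a nondegenerate minimum of $H$ is geometric, with

$$\beta=\frac{p(1)+p(-1)}{P(-1,1)}.\qquad\square$$

### 5.2 Example

Consider $k$-means in $\mathbb R^q$, with $k\ge2$, so that $d=kq$. Let the centers $t_j$ be distinct. Let each be the mean of its Voronoi cell, which has probability $\pi_j>0$. Assume $p(x)\le C_be^{-b|x|}$ for every $b$. Assume also that $p$ is continuous at $\sigma$-almost every point of each face $\mathcal F_{jl}$ between two cells.

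Take $F=C(1+|x|)$. Each difference $h_j-h_l$ is affine in $x$, with gradient $t_l-t_j$. Use as coordinates the projection $x_0$ of $x$ onto the limiting bisector and $s=(h_j-h_l)/r$. Where $|s|\le F(x)$, the function $e^{bF}p$ is bounded by a multiple of $\exp(-|x_0|-|s|)$. The points at which a third center ties with both form a null subset of the bisector. These facts give (i) and (ii) of Definition 3.1.

Any nonzero linear function of the score has a continuous distribution on at least one cell, which gives (iii).

All kinks have $c=-1$, and

$$A=\operatorname{diag}(\pi_1I,\dots,\pi_kI),\qquad B_-=\sum_{j<l}\int_{\mathcal F_{jl}}\frac{ww'}{|t_j-t_l|}\,p\,d\sigma .$$

The nonzero blocks of $w$ are $t_j-x$ and $x-t_l$. The matrix $A^{-1}B_-$ is the derivative of the population version of Lloyd's iteration. Near every nondegenerate fixed point of that iteration, stable or not, the expected number of strict local minima therefore tends to

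$$1/|\det(I-A^{-1}B_-)| . \tag{15}$$

*Uniform data on $[0,1]$.* Here $t_j=(2j-1)/(2k)$. We get $A^{-1}B_-=EE'/4$, where $E$ has the $k-1$ columns $e_j+e_{j+1}$. The matrix $4I-E'E$ is tridiagonal with entries $-1,2,-1$, and its determinant is $k$. Thus (15) equals

$$4^{k-1}/k .$$

This count is global, up to relabeling. At a strict local minimum the centers are distinct, and each is the average of a nonempty block of consecutive observations. With the centers ordered, there are at most $n^{k-1}$ such minima.

Except with probability $2\exp(-2n\varepsilon^2)$, the empirical distribution function lies within $\varepsilon$ of the uniform. An integration by parts then puts each center within $4\varepsilon$ of the midpoint of its cell in $[0,1]$. Each boundary between cells is the midpoint of two centers, so the boundaries have second differences of order $\varepsilon$. For a small fixed $\varepsilon$, every ordered strict local minimum lies in $U$. The exceptional event contributes nothing to the limit of the expectation.

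*Uniform data on a convex body.* Suppose $\Gamma$ is positive definite, and that $k_0$ of the Voronoi cells lie inside the body. Then (15) is at least $2^{qk_0}$.

Indeed, $|x-t_j|\ge|t_j-t_l|/2$ on $\mathcal F_{jl}$. An interior cell has volume $\sum_l|t_j-t_l|\,\sigma(\mathcal F_{jl})/(2q)$. Its diagonal block in $A^{-1/2}B_-A^{-1/2}$ therefore has trace at least $q/2$. By the inequality between arithmetic and geometric means, the corresponding block of $A^{-1/2}\Gamma A^{-1/2}$ has determinant at most $2^{-q}$. The other diagonal blocks have determinant at most one. The determinant of a positive definite matrix is at most the product of those of its diagonal blocks.

*Normal mixtures.* Take $k=2$, and let $P$ be the equal mixture of $N(\mu e_1,I)$ and $N(-\mu e_1,I)$. The centers $\pm\nu e_1$, with $\nu=P|e_1'x|$, are stationary. Write $\phi$ for the standard normal density. The nonzero eigenvalues of $A^{-1}B_-$ are $2\nu\phi(\mu)$, once, and $2\phi(\mu)/\nu$, repeated $q-1$ times. For $\mu>0$ both are less than one, because $2\phi(\mu)<\nu\le e^{\mu^2/2}$. The limiting mean is

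$$\bigl(1-2\nu\phi(\mu)\bigr)^{-1}\bigl(1-2\phi(\mu)/\nu\bigr)^{-(q-1)} .$$

For $\mu=1$ and $q=20$ it is about 60,000.

For $\mu=0$ and $q=1$ the limiting count is geometric, with $\beta=2/\pi$. For $\mu=0$ and $q=2$ the stationary pairs $(\nu e,-\nu e)$, with $|e|=1$, form a circle of radius $2/\sqrt\pi$ in $\mathbb R^4$. Theorem 4.7 applies with

$$\rho(0)=1/16,\qquad{\det}^*\Gamma=(1-2/\pi)/8,\qquad\Sigma_{\mathcal T}=1/2.$$

Up to relabeling, the expected number of strict local minima near that circle is asymptotic to $\pi\sqrt n/(\pi-2)$. □

### 5.3 Example

Convex and concave kinks can cancel in $\Gamma$ while still affecting the count. Let $x$ be uniform on the unit ball of $\mathbb R^d$, with $d\ge2$, and write $v_d$ for the volume of that ball. Let $Y=(x't_0)^++\varepsilon$, where $t_0\ne0$ and the error is bounded, centered, nondegenerate and independent of $x$. Fit the model by least squares:

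$$h=\tfrac12\bigl(Y-(x't)^+\bigr)^2 .$$

The selectors are $x't$ and $0$. Definition 3.1 holds with a constant envelope, $w=x$ and $c=-\varepsilon$. With $I_\perp$ the projection orthogonal to $t_0$,

$$A=\frac{I}{2(d+2)},\qquad B_+=B_-=\frac{v_{d-1}\,\mathbb P|\varepsilon|}{2(d+1)v_d|t_0|}\,I_\perp .$$

Thus $\Gamma=A$, and the normal limit shows no trace of the kinks. Nevertheless, the expected number of strict local minima near $t_0$ tends to

$$\left(1+\frac{(d+2)v_{d-1}}{(d+1)v_d}\cdot\frac{\mathbb P|\varepsilon|}{|t_0|}\right)^{d-1}.\qquad\square$$

## 6. REMARKS AND HISTORY

The starting point for this paper was the second example of Pollard (1989). The normal limit for the minimizer is derived there for the skipped mean, and by Hartigan (1978) and Pollard (1982) for $k$-means. The integrals over faces in Example 5.2 already appear in Pollard's formula for the second derivative. What Theorem 4.5 adds is the description of all the nearby critical points. The abundance of local optima for $k$-means is familiar from experiments, such as those of Steinley (2003).

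For smooth losses, Mei, Bai and Montanari (2018) proved a one-to-one correspondence between empirical and population critical points. Formula (11) reduces to a count of one when there are no kinks. Reeds (1985) found a Poisson limit for the number of false maxima of the Cauchy likelihood. Those maxima come from outlying observations and lie far from the true parameter.

The closest work on nonsmooth losses is that of Wang, Díaz and Jiang (2026). They showed that a benign population landscape need not yield a benign empirical one. They used Kac–Rice formulas and local limit approximations to count minima near a sphere of population saddle points, in a model with Gaussian design. Theorem 4.7 is a general first moment calculation of that kind. I know of no earlier limit law for the cluster at an isolated critical point in several dimensions, and no earlier version of (11).

Several ingredients are borrowed. Skovgaard (1990) used the intensity of local minima to study smooth minimum contrast estimators. Asgari, Montanari and Saeed (2025) developed such calculations in high dimensions. Sums over subsets of observations, weighted by determinants, occur in the density formula of Koenker and Bassett (1978) for regression quantiles. They correspond to the term $m=d$ in (6).

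Lemma 4.1(ii) is a triangular array form of the local limit theorem of Stone (1965), proved by the device in Breiman (1968, Chapter 10). The gradient of (3) is a Poisson version of the hyperplane construction of Chentsov (1957). Equation (14) is a standard step in Palm theory. Definition 3.3 follows the Morse theory for continuous selections of Jongen and Pallaschke (1988). The geometric law in rank one is a relative of the classical ballot and ruin formulas in Takács (1967).

The results have limits. The dimension is fixed, and no rate of convergence is claimed. Large means, such as those in Example 5.2, may need very large samples before they become accurate, and they may exceed the typical count. The nonlattice condition excludes the sample median. Theorem 4.7 gives only an expectation. Finally, Theorem 4.5 describes the places where a local search can stop, but it does not say which of them a particular algorithm will choose.
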